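# The Speed Limit of Lock-in: Tight Rates for Slowly Varying Trust

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, He, Chugh and Kleiman-Weiner (2025) model a human–LLM feedback loop by a trust matrix on $N$ agents. False beliefs lock in if the spectral radius stays at least $c>1$, the other eigenvalues stay below $1$ by a fixed gap, and the matrix and its Perron vector change slowly enough. How slowly is left unspecified. We determine the largest permissible change per step up to constant factors, for bounded $c$, large $N$, and nonzero trust values in a fixed, sufficiently wide interval. It is $(c-1)/N$. At this speed a network with two LLMs can lead every agent to the truth, although its spectrum is exactly $\{c,0,\dots,0\}$ at all times. If all feedback loops pass through a single LLM, the limit rises to $(c-1)/\log N$. Without the eigenvalue gap, these two limits become $(c-1)^2/N$ and $(c-1)/N$.

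## 1 Introduction

**Lock-in Under Changing Trust.** An LLM that learns from its users and then advises them causes the same evidence to be counted many times. In the model of Qiu et al. (2025), a fixed, strongly connected trust network locks in a false belief when its spectral radius exceeds one. Their Theorem B.1 extends this conclusion to trust that changes by less than some $h>0$ per step.

The theorem gives no value for $h$, and its meaning for a large population depends on that value. If $h$ is independent of the population size $N$, the spectrum of a snapshot is a robust warning of lock-in. If $h$ is exponentially small in $N$, the theorem covers little beyond constant trust.

**The Speed Limit.** We call the best possible $h$ the *speed limit*. Our contributions are the following.

- **Tight rates (§3).** We determine the speed limit as a function of $N$ and of the lower bound $c$ on the spectral radius.

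  > **The Speed Limit of Lock-in.** Fix an eigenvalue gap, an upper bound on $c$, and a sufficiently wide range of trust values. For large $N$, the speed limit has order $(c-1)/\log N$ if one LLM lies on every feedback loop. It has order $(c-1)/N$ if two LLMs together meet every loop, and also for arbitrary networks.

- **Escape with a constant spectrum (§4.1).** We construct trust matrices that drift at speed $O((c-1)/N)$, always have spectrum $\{c,0,\dots,0\}$, and lead every agent to the truth. Even the largest possible eigenvalue gap therefore cannot improve the dependence on $N$.

- **The role of each hypothesis (§3.3, §4.2).** In the same regime, the gap is worth a factor $1/(c-1)$ on general networks and $N/\log N$ with one LLM. Requiring the Perron vector to move slowly changes none of the rates.

## 2 Related Work

**Human–AI Feedback Loops.** The closest result is Theorem B.1 of Qiu et al. (2025). It rests on Artzrouni's (1991) analysis of slowly varying primitive matrices, and has neither an explicit rate nor a converse. Our proofs do not use either result. Acemoglu et al. (2026) study how quickly an AI aggregator may update in a DeGroot model, which is a different dynamic and a different notion of speed.

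**Slowly Varying Linear Systems.** Freezing the matrix over a time window is a classical stability argument (Desoer, 1970), and Theorem 3.2(a) is a version of it. In population dynamics, periodic variation and migration can turn decay into growth or growth into decay (Katriel, 2022; Benaïm et al., 2024). Theorem 4.4 uses a mechanism of this kind. Monmarché et al. (2024) compute the first correction to the growth rate under slow switching among fixed matrices. That correction is a geometric phase in the sense of Berry (1984), and our main examples exploit the same effect. Bradford and Kovchegov (2010) obtain optimal adiabatic times for Markov chains in terms of mixing times. We know of no earlier matching bounds, in terms of dimension, for the growth of slowly varying nonnegative matrices with an eigenvalue gap.

**Eigenvalue Gaps of Nonnegative Matrices.** Mehta and Schulman (2019) construct doubly stochastic matrices with all nontrivial eigenvalues zero and edge expansion at most $N^{-1/2}$. Our main example is similar in spirit, but it needs a whole path of matrices with constant spectrum and nonzero entries bounded away from zero. We build it from a Wiener–Hopf type factorization for the biased random walk. Lemma A.2 adapts to Perron vectors the bounds of Seneta (1993) and Hunter (2006) for stationary distributions. The positivity property of Weierstrass factors used in Appendix A.4 is classical (Rudin, 1987, Lemma 15.8).

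## 3 Formal Model

### 3.1 Basic Setup

At each time $t\ge1$, agent $i$ receives an independent observation $o_{i,t}\sim\mathcal N(\mu,\sigma^2)$. A *schedule* is a deterministic sequence of nonnegative $N\times N$ matrices $W(t)$. The aggregate beliefs $\hat\nu_t$ and their precisions $q_t$, in units of $\sigma^{-2}$, satisfy $q_0=0$ and

$$q_{t+1}=(t+1)\mathbf 1+W(t)q_t,\qquad \hat\nu_{t+1}\odot q_{t+1}=\sum_{s\le t+1}o_s+W(t)(\hat\nu_t\odot q_t).\tag{1}$$

Here $\odot$ is the entrywise product. The schedule *locks in* if $\Pr[\hat\nu_{i,t}\to\mu]=0$ for every $i$. It *learns* if this probability is $1$ for every $i$. The statements in Qiu et al. display the private mean $\hat\mu$, which always converges to $\mu$. Their proofs concern $\hat\nu$, as do ours.

### 3.2 Slowly Varying Trust

Theorem B.1 of Qiu et al. assumes primitive matrices and five conditions.

- **(C1)** $\|W(t+1)-W(t)\|_1\le\epsilon$.
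- **(C2)** The spectral radius satisfies $\rho(W(t))\ge c>1$.
- **(C3)** All nonzero entries lie in $[L,U]$.
- **(C4)** All eigenvalues other than the Perron root have modulus at most $1-\delta$.
- **(C5)** The right Perron vector, normalized to sum to one, moves by at most $\psi$ per step in $\ell_1$.

We read $\|\cdot\|_1$ as the induced norm, that is, the largest absolute column sum. Throughout, $\gamma=\log c$.

The *speed limit* of a class of schedules is the supremum of all $h$ such that every schedule in the class with $\epsilon\le h$ locks in. When (C5) is imposed, we also require $\psi\le h$.

The trust graph has an edge $i\to j$ of weight $W_{ij}$ whenever $W_{ij}>0$. A schedule has *$k$ LLMs* if some fixed set of $k$ agents meets every directed cycle. The remaining agents are *humans*. Humans may pass beliefs to one another, and an LLM may trust its own earlier output.

For a matrix $A$ with this structure, define a $k\times k$ matrix $F(z)$. Its entry $F_{ab}(z)$ sums $\text{weight}\cdot z^{\text{length}}$ over the nonempty paths from LLM $a$ to LLM $b$ whose interior vertices are human. The human block of $A$ is nilpotent, so a Schur complement gives

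$$\det(I-zA)=\det(I-F(z)).\tag{2}$$

### 3.3 Speed Limits for Lock-in

**Theorem 3.1 (Speed Limits).** *Fix $c_0>1$ and $\delta\in(0,1)$. There is $B=B(c_0,\delta)\ge1$ with the following property. Let $L\le1/B$, $U\ge B$, $c\in(1,c_0]$, and let $N$ be sufficiently large in terms of $c,c_0,\delta$. Up to factors depending only on $c_0,\delta,L$, the speed limits for schedules of primitive matrices are:*

| Networks | Under (C1)–(C4) | Under (C1)–(C3) |
|---|---|---|
| One LLM | $(c-1)/\log N$ | $(c-1)/N$ |
| Two LLMs | $(c-1)/N$ | $(c-1)^2/N$ |
| Arbitrary | $(c-1)/N$ | $(c-1)^2/N$ |

*The table is the same if (C5) is also imposed.*

The lower bounds on the speed limit are explicit and hold for every $N$.

**Theorem 3.2 (Slow Drift Preserves Lock-in).** *Let $W(t)$ be irreducible and satisfy (C1)–(C3) with $\epsilon<L\le1$. Put $\eta=\epsilon/L$. The schedule locks in under each of the following assumptions.*

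- *(a) $\eta\le\gamma^2/(2N\log(c/L))$.*
- *(b) (C4) holds and $\eta\le\delta(c-1)/(8cN)$.*
- *(c) There is one LLM and $\eta\le\gamma/N$.*
- *(d) There is one LLM, (C4) holds, and $\eta\le\gamma\delta/(2\log(2eN))$.*

*In (b) and (d), it suffices that the real parts of the non-Perron eigenvalues are at most $1-\delta$, with $\delta\in(0,1]$.*

Since $\gamma\asymp c-1$ on $(1,c_0]$, Theorem 3.1 follows from Theorem 3.2 and the examples in §4. The proofs are in Appendix A.

## 4 Escaping Lock-in

An *escape at speed $x$* is a periodic schedule of primitive matrices that learns and satisfies (C1)–(C3) and (C5) with

$$L=1/B,\qquad U=B,\qquad \epsilon,\psi\le Bx.$$

In this section $c\in(1,c_0]$, $\delta\in(0,1)$, the constant $B$ depends only on $c_0,\delta$, and $N$ is sufficiently large in terms of $c,c_0,\delta$.

### 4.1 Two LLMs and a Constant Spectrum

We need two distant communities that can exchange the dominant role while no eigenvalue moves. We obtain them from the Catalan series

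$$u(w)=\frac{1-\sqrt{1-w}}2=\sum_{n\ge1}u_nw^n,\qquad u_1=\frac14,\qquad \frac{u_{n+1}}{u_n}=\frac{2n-1}{2n+2},$$

which satisfies $u-u^2=w/4$. Let $\ell\ge4$ and $d=2\ell-1$, and let $\bar u$ be the truncation of $u$ at degree $d$. Then

$$\bar u^2-\bar u+\frac w4=R(w):=\sum_{n=d+1}^{2d}R_nw^n,\qquad R_n=\sum_{i=n-d}^{d}u_iu_{n-i}>0.\tag{3}$$

The truncation error has positive coefficients, so it can be realized by long paths between the communities.

**Example 4.1 (Catalan Network).** For $p\in(0,1)$, put $\bar p=1-p$, $a=4p\bar p$ and $b=(4R_{d+1})^{1/d}$. The matrix $A(p)$ has $8\ell-6$ agents, arranged as follows.

- *Community 1* has an LLM $x_0$ and humans $x_1,\dots,x_{d-1}$. The loop at $x_0$ has weight $p$. The edge $x_{j-1}\to x_j$ has weight $a\,u_{j+1}/u_j$, with an additional factor $p$ when $j=1$. Each human has an edge of weight $1$ to $x_0$.
- *Community 2* is the same on $y_0,\dots,y_{d-1}$, with $\bar p$ in place of $p$.
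- The *outward relay* is a path of $\ell$ edges from $x_0$ to $y_0$ through new humans. Each edge has weight $ab$.
- The *return relay* is a path $y_0=y'_0\to y'_1\to\dots\to y'_{d+\ell-2}$ through new humans. The edge into $y'_j$ has weight $ab$ for $j<\ell$, and $aR_{\ell+j+1}/R_{\ell+j}$ for $j\ge\ell$. Each $y'_j$ with $j\ge\ell-1$ has an edge of weight $1$ to $x_0$.

The round trip of length $n$ through both relays has weight $4R_na^{n-1}$. Hence

$$F_{11}=\frac{\bar u(az)}{\bar p},\qquad F_{22}=\frac{\bar u(az)}{p},\qquad F_{12}F_{21}=\frac{R(az)}{p\bar p}.\tag{4}$$

By (2) and (3),

$$\det(I-zA(p))=1-\frac{\bar u(az)-\bar u(az)^2+R(az)}{p\bar p}=1-z.$$

Thus $A(p)$ has spectrum $\{1,0,\dots,0\}$ for every $p$.

Community 1 sustains the feedback when $p$ is near $1$, and community 2 when $p$ is near $0$. A diagonal change of scale also preserves the spectrum. We raise the scale of community 2 while it is dormant, which has little effect on growth. We then lower it while that community is active, which removes confidence from the whole network. The relays spread this change of scale over order $N$ edges, so each edge changes slowly.

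**Theorem 4.2 (Escape with a Constant Spectrum).** *There is an escape with two LLMs at speed $\gamma/N$ in which every $W(t)$ has spectrum $\{c,0,\dots,0\}$.*

### 4.2 One LLM, and Networks Without a Gap

With one LLM, the gap forces the average length of a feedback loop, weighted by the time spent in it, to be $O(\log N)$. This is the reason for Theorem 3.2(d). A truncated Weierstrass factor shows that loops of this length are compatible with the gap.

**Theorem 4.3 (Escape with One LLM).** *There is an escape with one LLM at speed $\gamma/\log N$ that satisfies (C4). If (C4) is not required, there is one at speed $\gamma/N$.*

With two LLMs and no gap, the communities can be coupled very weakly, and escape is possible at a still lower speed.

**Theorem 4.4 (Escape Without a Gap).** *There is an escape with two LLMs at speed $\gamma^2/N$.*

## 5 Limitations

**Parameter Range.** We do not determine the optimal dependence on $\delta$ or $L$, and the threshold for large $N$ depends on $c$. The examples need a sufficiently wide interval $[L,U]$. Some restriction is necessary, because $L>1$ forces lock-in at every speed. We make no tightness claim when drift is measured by the sum over all entries.

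**Designed Schedules.** The examples are worst cases built from long chains of humans, and we do not claim that real trust evolves in this way. In the star network of Qiu et al., every loop has length two. There, condition (6) below guarantees lock-in whenever $\epsilon<L\le1$ and $\epsilon\le L\gamma$, for every $N$.

## 6 Conclusion

For large populations, bounded $c$ and a sufficiently wide trust range, the slow-variation theorem for lock-in holds up to drift of order $(c-1)/N$ and no further. Stronger assumptions on the non-Perron eigenvalues cannot improve this rate, since they are all zero in our example. The arrangement of the feedback loops can improve it: with a gap and a single LLM, the rate is $(c-1)/\log N$.

## Impact Statement

These results concern a stylized model. They indicate when spectral measurements of a changing trust network suffice to predict lock-in within that model.

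## A Mathematical Proofs

### A.1 Preliminaries

Inequalities between matrices or vectors are entrywise. Write $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(t,t)=I$.

A schedule has *relative speed* $\eta$ if $e^{-\eta}W(t)\le W(t+1)\le e^\eta W(t)$ for all $t$. If $\epsilon<L$, then (C1) and (C3) force a fixed trust graph and relative speed $\epsilon/L$.

Let $A$ be irreducible, with nonzero entries at least $L$, spectral radius $\rho$ and Perron vector $v$. Then $\rho\ge L$, and $\rho v_i\ge Lv_j$ along each edge $i\to j$. Consequently

$$\frac{\max v}{\min v}\le\Big(\frac\rho L\Big)^N,\qquad \Big(\frac L\rho\Big)^N\rho^T\mathbf 1\le A^T\mathbf 1\le\Big(\frac\rho L\Big)^N\rho^T\mathbf 1.\tag{5}$$

**Lemma A.1 (Growth and Beliefs).** *Let $b,\lambda>0$.*

- *(i) If $\lambda<1$ and $\Phi(t,s)\mathbf 1\le b\lambda^{t-s}\mathbf 1$ for all $t\ge s$, the schedule learns.*
- *(ii) If $\lambda>1$ and $\Phi(t,s)\mathbf 1\ge b\lambda^{t-s}\mathbf 1$ for all $t\ge s$, the schedule locks in.*

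*Proof.* Put $S_t=\sum_{s\le t}(o_s-\mu\mathbf 1)$. Unrolling (1) gives

$$q_t=\sum_{s=1}^ts\,\Phi(t,s)\mathbf 1,\qquad(\hat\nu_t-\mu\mathbf 1)\odot q_t=\sum_{s=1}^t\Phi(t,s)S_s.$$

In case (i), the last sum is $O(\max_{s\le t}\|S_s\|_\infty)=o(t)$ almost surely, while $q_t\ge t\mathbf 1$.

In case (ii), we have $\Phi(t,1)\mathbf 1\ge b\lambda^{s-1}\Phi(t,s)\mathbf 1$. Therefore $\Phi(t,1)\mathbf 1\ge\alpha q_t$, where $\alpha=b/\sum_{s\ge1}s\lambda^{1-s}>0$. The first-round observations thus have total weight at least $\alpha$ in $\hat\nu_{i,t}$, which is Gaussian with variance at least $\alpha^2\sigma^2/N$. By Fatou's lemma, for every $x>0$,

$$\Pr[\hat\nu_{i,t}\to\mu]\le\liminf_t\Pr[|\hat\nu_{i,t}-\mu|\le x]\le\frac{x\sqrt N}{\alpha\sigma}.$$

Let $x\to0$. ∎

We say that a schedule *decays* if it satisfies the hypothesis of (i).

The next lemma uses Kemeny's identity (see Levene and Loizou, 2002). Consider an irreducible finite Markov chain with stationary law $\pi$, eigenvalues $1,\theta_2,\dots,\theta_N$, and hitting times $T_j=\min\{n\ge0:X_n=j\}$. For every starting state $i$,

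$$\sum_j\pi_j\,\mathbb E_iT_j=\sum_{j\ge2}\frac1{1-\theta_j}.$$

**Lemma A.2 (Motion of the Perron Vector).** *Let $A$ be irreducible with eigenvalues $\rho,\lambda_2,\dots,\lambda_N$, and put $K=\sum_{j\ge2}(1-\lambda_j/\rho)^{-1}$. Let $e^{-\eta}A\le A'\le e^\eta A$. Normalize the two Perron vectors by $v_1=v'_1=1$. Then $v\ge\alpha v'$ and $v'\ge\alpha v$, where $\alpha=1-2K(e^{2\eta}-1)$.*

*Proof.* The matrix $P_{ij}=A_{ij}v_j/(\rho v_i)$ is stochastic. Put $f_i=v'_i/v_i$. Since $e^{-\eta}\rho\le\rho(A')\le e^\eta\rho$, we have $e^{-2\eta}f\le Pf\le e^{2\eta}f$. Hence

$$\|Pf-f\|_\infty\le\zeta:=(e^{2\eta}-1)\max f.$$

Optional stopping gives

$$|f_j-f_i|=\Big|\mathbb E_i\sum_{n<T_j}(Pf-f)(X_n)\Big|\le\zeta\,\mathbb E_iT_j.$$

Averaging over $j\sim\pi$ shows that each $f_i$ is within $K\zeta$ of $\sum_j\pi_jf_j$. Thus $\min f\ge\alpha\max f$. The claim follows because $f_1=1$. ∎

The last lemma supplies (C5) and adjusts the population size in all our examples.

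**Lemma A.3 (Completing an Example).** *Consider a periodic, decaying schedule with $k$ LLMs, a fixed primitive graph and relative speed $\eta$. Suppose that, for some $C\ge1$:*

- *nonzero entries lie in $[1/C,C]$ and spectral radii lie in $[1,C]$;*
- *each column has at most two time-dependent entries;*
- *there is a path $i_{-r}\to\dots\to i_r$ whose interior vertices have in-degree and out-degree one, and the Perron vectors satisfy $\sum_iv_i(t)\le C^rv_{i_0}(t)$.*

*Then for every $N'\in[N,2N-k]$ there is a periodic, decaying, primitive schedule on $N'$ agents with $k$ LLMs and the same nonzero eigenvalues. Its nonzero entries lie in $[1/C',C']$, and $\epsilon,\psi\le C'(\eta+2^{-r})$, where $C'$ depends only on $C$.*

*Proof.* Let $M=2C^2$. Let $D$ be diagonal, with entry $M^{-|j|}$ at $i_j$ and $M^{-r}$ elsewhere. Replace $W(t)$ by $DW(t)D^{-1}$. Each entry changes by a fixed factor in $[1/M,M]$. The spectrum and decay are preserved, and $\epsilon\le2CM\eta$.

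Normalize $v_{i_0}(t)=1$. At interior vertices, $\rho v_{i_j}=W_{i_ji_{j+1}}v_{i_{j+1}}$. For $|j|<r$, it follows that $v_{i_j}\le C^{2|j|}$ and that $\log v_{i_j}$ moves by at most $2|j|\eta$ per step. The corresponding coordinates of the new Perron vector $Dv$ therefore move by a total of at most

$$\sum_{j\in\mathbb Z}2^{-|j|}\,2|j|\eta=8\eta.$$

The other coordinates have total mass at most $2^{-r}$. Since $\|Dv\|_1\ge1$, normalization at most doubles distances. Hence $\psi\le16\eta+2^{2-r}$.

Now duplicate $N'-N$ humans. Let $J$ be the $N'\times N$ matrix that copies their coordinates, and let $J^+$ average the copies, so that $J^+J=I$. Replace each matrix $W$ by $JWJ^+$. This preserves primitivity, decay, the LLM structure and the nonzero spectrum. The Perron vector $v$ becomes $Jv$. Entries shrink by at most a factor $2$, $\epsilon$ at most doubles, and $\psi$ at most quadruples. ∎

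### A.2 Proof of Theorem 3.2

In each case we verify the hypothesis of Lemma A.1(ii).

**Part (a).** Let $T=\lceil2N\log(c/L)/\gamma\rceil$, so that $T\ge N$ and $\eta(T-1)<\gamma$. Comparing each factor with $W(s)$ and using (5),

$$\Phi(s+T,s)\mathbf 1\ge e^{-\eta T(T-1)/2}c^{T-N}L^N\mathbf 1\ge e^{T(\gamma-\eta(T-1))/2}\mathbf 1.$$

The last factor exceeds one and does not depend on $s$. Split any interval into blocks of length $T$. The remaining steps cost at most a factor $L^T$.

**Part (b).** The quantity $K$ in Lemma A.2 is real, and each of its terms has modulus at most $1/\delta$. Also $e^{2\eta}-1\le3\eta$, since $\eta\le1/8$. Thus $\alpha\ge1-3(c-1)/(4c)=:\alpha_0$, and $c\alpha_0>1$. With $v_1(t)=1$,

$$W(t)v(t)\ge c\,v(t)\ge c\alpha_0\,v(t+1).$$

Iterate this inequality. By (5) and $\rho\le NU$, the coordinates of $v(t)$ are bounded above and below uniformly in $t$.

**Parts (c) and (d).** Let agent $1$ be the LLM. Fix $s$ and put $x_t=(\Phi(t,s)\mathbf 1)_1$. Let $P$ be the stochastic matrix associated with $W(t)$ as in Lemma A.2, and let $\tau\le N$ be its first return time to agent $1$. The first-return paths of length $k$ have total $W(t)$-weight $\rho(W(t))^k\Pr[\tau=k]$.

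For $t\ge s+N$, decomposing paths at their first return gives

$$x_{t+1}\ge\sum_k\Pr[\tau=k]\,c^ke^{-\eta k(k-1)/2}\,x_{t+1-k}.$$

Suppose that at every time

$$\eta\,\mathbb E[\tau(\tau-1)]\le\gamma\,\mathbb E\tau.\tag{6}$$

Jensen's inequality then gives $\mathbb E\,e^{\gamma\tau/2-\eta\tau(\tau-1)/2}\ge1$. We have $x_t\ge L^N$ for $s\le t\le s+N$, so induction yields $x_t\ge L^Ne^{\gamma(t-s-N)/2}$. Every agent has a path to agent $1$ of length less than $N$, so Lemma A.1(ii) applies.

It remains to check (6). In part (c) it follows from $\tau\le N$.

For part (d), let $1,\theta_2,\dots,\theta_N$ be the eigenvalues of $P$. By (2),

$$1-\mathbb Ez^\tau=(1-z)\prod_{j\ge2}(1-\theta_jz).$$

Taking the first two derivatives at $z=1$ gives

$$\frac{\mathbb E[\tau(\tau-1)]}{2\,\mathbb E\tau}=\sum_{j\ge2}\Big(1-\frac1{1-\theta_j}\Big)=\int_0^\infty\sum_{j\ge2}\big(e^{-y}-e^{-y(1-\theta_j)}\big)\,dy.$$

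The integrand equals $(N-1)e^{-y}+1-\operatorname{tr}e^{y(P-I)}$. Since $P\ge0$, the trace is at least $Ne^{-y}$, so the integrand is at most $1$. Since $\operatorname{Re}\theta_j\le1-\delta$, it is also at most $2Ne^{-\delta y}$. The integral is therefore at most $\log(2eN)/\delta$, which proves (6). ∎

### A.3 Proof of Theorem 4.2

From here on, constants $C$ and $O(\cdot)$ depend only on $c_0$ and $\delta$. The word "large" may also depend on $c$. We identify a function on the agents with a diagonal matrix.

**Step 1: The entries are bounded.** Put $\kappa=10\gamma$. Choose $p_+\in(1/2,1)$ with $4p_+(1-p_+)=c_0^{-10}/2$, and let $p_-=1-p_+$.

We have $u_{n+1}/u_n\in[1/4,1]$. Also $u_1u_d\le R_{d+1}\le R(1)\le u(1)^2=1/4$, so $b\in[1/4,1]$.

For $d<n<2d$, the sum $R_{n+1}$ arises from $R_n$ by deleting the term $i=n-d$ and multiplying each other term by a number in $[1/4,1]$. The deleted term equals the retained term $i=d$. Hence $R_{n+1}/R_n\in[1/8,1]$.

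On $[p_-,p_+]$, the nonzero entries of $A(p)$ therefore lie in $[1/C,1]$, and their logarithms are $C$-Lipschitz in $p$.

**Step 2: Rescaling a dormant community has little effect.** Define a height $H\in[0,1]$ as follows. It is $0$ on community 1 and $1$ on community 2. It is $j/\ell$ after $j$ edges of the outward relay, and $\max\{0,1-j/(\ell-1)\}$ at $y'_j$. It changes by at most $1/(\ell-1)$ along any edge.

We claim that, for large $\ell$,

$$\rho\big(e^{\kappa H}A(p_+)\big)\le e^{\kappa/4},\qquad\rho\big(e^{\kappa(1-H)}A(p_-)\big)\le e^{\kappa/4}.\tag{7}$$

Let $F$ belong to the first matrix, and evaluate it at $z=e^{-\kappa/4}$. At $p=p_+$ we have $u(a)=\bar p$ and $ae^\kappa\le1/2$. Paths inside community 1 keep their weights, and all other edges gain at most a factor $e^\kappa$. By (4),

$$F_{11}\le z,\qquad F_{22}\le2u(1/2)<\tfrac12,\qquad F_{12}F_{21}\le\frac{4R(1/2)}a\le\frac{4^{-\ell}}a.$$

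For large $\ell$ this gives $(1-F_{11})(1-F_{22})>F_{12}F_{21}$, so $\rho(F(z))<1$. Since $F$ is increasing in $z$, the determinant (2) has no zero in $(0,z]$. The reciprocal of the Perron root is a zero, which proves the first bound in (7). Exchanging the communities proves the second.

**Step 3: Exchanging roles costs at most $C^\ell$.** For $A(p)$, the quantity in Lemma A.2 is $K=N-1$. Applying that lemma along increasingly fine subdivisions of an interval gives

$$v(p)\le e^{CN|p-p'|}v(p')\qquad\text{for }p,p'\in[p_-,p_+].$$

For any monotone sequence $p_0,\dots,p_T$ in this interval, it follows that

$$A(p_{T-1})\cdots A(p_0)v(p_0)\le e^{CN}v(p_T).$$

By (5), this product has $\infty$-norm at most $C_1^\ell$, for a constant $C_1\ge2$ independent of $T$. After increasing $C_1$, (5) also bounds the $T$-th power of either matrix in (7) by $C_1^\ell e^{\kappa T/4}$.

**Step 4: The schedule.** Let $(p_t,\beta_t)$ repeatedly traverse the rectangle

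$$(p_+,0)\to(p_+,\kappa T)\to(p_-,\kappa T)\to(p_-,0)\to(p_+,0),$$

taking $T$ equal steps on each side. Set

$$W(t)=c\,e^{-\beta_tH}A(p_t)\,e^{\beta_tH}.$$

Each $W(t)$ is primitive and has spectrum $\{c,0,\dots,0\}$. Since $\beta_0=\beta_{4T}=0$, the matrix $\Phi(4T,0)$ is the ordered product of the matrices $c\,e^{(\beta_{t+1}-\beta_t)H}A(p_t)$. On the third side, write $e^{-\kappa H}=e^{-\kappa}e^{\kappa(1-H)}$. Step 3 then gives

$$\|\Phi(4T,0)\|_\infty\le c^{4T}C_1^{4\ell}\,e^{\kappa T/4}\,e^{-3\kappa T/4}=C_1^{4\ell}e^{-\gamma T}.$$

Take $T=\lceil5\ell\log C_1/\gamma\rceil$. The norm is then less than one, so the schedule decays.

Because $\kappa T=O(\ell)$, all nonzero entries of $W(t)$ lie in $[1/C,C]$. The relative speed is at most $C/T+\kappa/(\ell-1)=O(\gamma/\ell)$. The edges of weight $1$ into the LLMs join vertices of equal height and are constant. Each column therefore has at most two time-dependent entries.

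Apply Lemma A.3 to the outward relay with $r=\lfloor\ell/2\rfloor$. Its hypothesis on Perron vectors follows from (5). For large $\ell$ we have $2^{-r}\le\gamma/\ell$, and duplication covers every large population size. ∎

### A.4 Proof of Theorem 4.3

**Step 1: A schedule with prescribed loop lengths.** Let $m$ be large and $m+2\le n\le C^m$. Let $(f_k)_{m<k\le n}$ be a probability distribution with $f_k\ge C^{-k}$, and write $f(z)=\sum f_kz^k$. We construct an escape at speed $\gamma/m$ whose nonzero eigenvalues are the numbers $c/z$ with $f(z)=1$.

For each $k$ and each sign $\xi=\pm1$, attach to the LLM a cycle of length $k$ through new humans. The graph is primitive and has $N=n(n-1)-m(m-1)+1$ agents.

Put $\kappa=32\gamma$. Let $s_t$ have period $4m$, equal $1$ on $[0,m]$ and $-1$ on $[2m,3m]$, and be linear on the two remaining intervals. In the matrix $A(t)$, the first and last edges of cycle $(k,\xi)$ have weight $f_k^{1/k}$. Its other edges have weight $f_k^{1/k}\omega_{k,\xi}(t)$, where

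$$\omega_{k,\xi}(t)=\big(1+e^{-4\kappa(k-2)\xi s_t}\big)^{-1/(k-2)}\in\big[e^{-4\kappa}/2,\,1\big].$$

The two cycles of length $k$ have total weight $f_k$. Thus $\det(I-zA(t))=1-f(z)$ and $\rho(A(t))=1$.

Give the LLM height $0$, and give the $j$-th human on a cycle of length $k$ the height

$$H=\min\{j-1,\ k-1-j,\ m\}/m.$$

For $m\ge12$, at least $k-3-m/2\ge k/4$ of these humans have height at least $1/4$. The heights on the cycle therefore sum to at least $k/16$.

Call the positive cycles *dormant* for $t\in[2m,3m)$, and the negative cycles dormant for $t\in[0,m)$, modulo $4m$. A dormant cycle has $\omega_{k,\xi}(t)\le e^{-4\kappa}$. Starting from $\beta_0^\xi=0$, let $\beta_t^\xi$ increase by $3\kappa$ at dormant steps and decrease by $\kappa$ at all other steps. It is periodic, and $|\beta^\xi_t|\le3\kappa m$. Put $\phi_t=\beta_t^\xi H$ on cycles of sign $\xi$, and set

$$W(t)=c\,e^{-\phi_t}A(t)e^{\phi_t}.$$

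The nonzero entries lie in $[1/C,C]$, and the relative speed is at most $8\kappa/m+3\kappa/m$. Edges at the LLM are constant, so each column has at most one time-dependent entry.

Consider $e^{\phi_{t+1}}W(t)e^{-\phi_t}=c\,e^{\phi_{t+1}-\phi_t}A(t)$. In this matrix, the edge leaving a vertex of height $H$ along a cycle of length $k$ has weight at most

$$c\,f_k^{1/k}e^{-\kappa H}.$$

For inner edges of dormant cycles, this uses $-4\kappa+3\kappa H\le-\kappa H$. The other cases are immediate. These upper bounds form a constant matrix $\bar M$, whose cycles have total weight at most

$$2\sum_kf_kc^ke^{-\kappa k/16}\le2e^{-\gamma m}<1.$$

By (2), $\rho(\bar M)<1$. Since $\Phi(t,s)\le e^{6\kappa m}\bar M^{t-s}$, the schedule decays.

Normalize the Perron vector of $A(t)$ to be $1$ at the LLM. Each other coordinate is the product of the remaining edge weights on its cycle. All coordinates are thus at most $1$, and those on a shortest cycle are at least $C^{-m}$. Since $|\phi_t|\le3\kappa m$ and $N\le C^{2m}$, Lemma A.3 applies to a shortest cycle with $r=\lfloor(m-1)/2\rfloor$. For large $m$ we have $2^{-r}\le\gamma/m$, which completes the construction.

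Taking $f_{m+1}=f_{m+2}=1/2$ gives $N=4m+3$ and proves the second assertion of the theorem.

**Step 2: Long loops with a gap.** Let $Z=\max\{2,c_0/(1-\delta)\}$. For large $n$, put $m=\lfloor\log n/(2\log(2Z))\rfloor$. Then $(2Z)^m\le\sqrt n$ and $n^{1/m}\le(2Z)^4$. Define

$$G(z)=\exp\Big(\sum_{j=1}^m\frac{z^j}j\Big)=\sum_{j\ge0}G_jz^j,\qquad E(z)=(1-z)G(z).$$

Since $E'=-z^mG$ and $E(1)=0$,

$$E(z)=1-\sum_{k>m}e_kz^k,\qquad e_k=\frac{G_{k-m-1}}k>0,\qquad\sum_{k>m}e_k=1.$$

We have $G_j=1$ for $j\le m$, and $jG_j=G_{j-1}+\dots+G_{j-m}$ for $j>m$. Induction gives $G_j\ge n^{-j/m}$ for $j\le n$. Hence $e_k\ge(2n^{1/m})^{-k}\ge C^{-k}$ for $m<k\le n$.

Set $f_k=e_k$ for $k<n$, and $f_n=\sum_{k\ge n}e_k$. This distribution meets the requirements of Step 1.

On $|z|\le2Z$, the exponent defining $G$ has modulus at most $2\sqrt n$. On the circle $|z|=Z$ we therefore have $|E(z)|\ge e^{-2\sqrt n}$, whereas

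$$|1-f(z)-E(z)|\le2\sum_{k>n}e_kZ^k\le2^{1-n}\big(1-E(2Z)\big)\le2^{2-n}Ze^{2\sqrt n}.$$

For large $n$, Rouché's theorem shows that $1-f$ has exactly one zero in $|z|\le Z$, counted with multiplicity. That zero is $z=1$. All non-Perron eigenvalues of $W(t)$ therefore have modulus at most $c/Z\le1-\delta$.

Finally, $N\sim n^2$, so $m\asymp\log N$, and Lemma A.3 covers the intermediate population sizes. ∎

### A.5 Proof of Theorem 4.4

Join two LLMs by one relay in each direction. Each relay has $\ell$ edges of weight $e^{-\gamma-1}$, so $N=2\ell$. Let $T=\lfloor\ell/(16\gamma)\rfloor$. Let $s_t$ be the triangle wave with $s_0=0$, range $[-1,1]$ and increments $\pm1/T$. Give the two LLMs loops of weights

$$c\,e^{-8\gamma\max\{0,s_t\}}\qquad\text{and}\qquad c\,e^{-8\gamma\max\{0,-s_t\}}.$$

One loop always has weight $c$, so $c\le\rho(W(t))\le c+1$. The relative speed is $8\gamma/T=O(\gamma^2/\ell)$.

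Over any $4T$ consecutive steps, the weights of either loop multiply to $e^{-4\gamma T}$. A stay of $j$ steps at one LLM therefore has weight at most $e^{-\gamma j+8\gamma T}\le e^{-\gamma j+\ell/2}$.

Consider a walk of length $n$ that leaves an LLM for a relay exactly $J$ times. It has at most $J+1$ stays and at least $J-1$ complete relay crossings. Its weight is thus at most $e^{-\gamma n+3\ell/2-\ell J/2}$. Given its starting vertex, the walk is determined by its departure times, so there are at most $\binom nJ$ such walks. Summing over $J$,

$$\Phi(s+n,s)\mathbf 1\le e^{3\ell/2}\big[e^{-\gamma}(1+e^{-\ell/2})\big]^n\mathbf 1.$$

For large $\ell$, the schedule decays. Apply Lemma A.3 to either relay with $r=\lfloor\ell/2\rfloor$, using (5) and $2^{-r}\le\gamma^2/\ell$. ∎
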